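# A short proof of the stability of the LASSO–LPNN analog neural network

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Lee, Feng and Leung introduced an analog neural network, the LASSO–LPNN, for least squares under an $l_1$-norm constraint. Their main theorem says that its equilibria with a positive multiplier are asymptotically stable. Their proof studies the spectrum of a linearization, and it needs the active columns of the measurement matrix to be independent and no neuron to lie on its threshold. This paper gives a short proof from one energy identity, without linearizing or dividing the neurons into classes. We show that an equilibrium with a positive multiplier is always stable, and that it is asymptotically stable exactly when the LASSO minimizer is unique. This covers every case in which the original assertion is true. The proof also gives an explicit region of attraction.

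**Keywords** Analog neural network · LPNN · LASSO · Lyapunov function · Asymptotic stability

## 1 Introduction

An analog neural network solves an optimization problem by letting a circuit relax to equilibrium [1]. The Lagrange programming neural network (LPNN) [2] does this for smooth constrained problems. The locally competitive algorithm (LCA) [3] handles the nonsmooth $l_1$ penalty by giving each neuron a hidden state and a thresholded output. Its convergence was studied in [4] and, through an invariance principle, in [5].

Wang, Lee, Feng and Leung [6] combined the two designs to solve the least absolute shrinkage and selection operator (LASSO) problem in constrained form. Their main result [6, Theorem 4] asserts that an equilibrium with a nonzero hidden state and a positive multiplier is asymptotically stable. The proof separates active from inactive neurons and linearizes. It then shows that a block of the Jacobian is nonsingular, locates the eigenvalues of that block, and transfers the conclusion to the whole Jacobian by diagonalization. It assumes that the active columns are linearly independent, and the linearization requires that no neuron lie exactly on its threshold. Some hypothesis is needed, as Sect. 5 shows.

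Related networks for basis pursuit were analyzed in [7], and global stability was later obtained for modified basis pursuit networks [8, 9]. Those are different dynamical systems. We know of no later proof for the network of [6].

This paper replaces the spectral analysis by a single identity, Eq. (10) below. It shows that an equilibrium with a positive multiplier is stable, and that it is asymptotically stable if the LASSO minimizer is unique. The hypotheses used in [6] imply uniqueness, and we show that uniqueness is also necessary.

The ingredients have precedents. Our energy adds a Bregman distance, as in mirror descent [10], to the squared multiplier error of saddle-point dynamics [11]. The closest argument we know is that of Chen, Li, Xu and Hong [12]. They bound the outputs by such an energy, bound the hidden states by a second estimate, and apply an invariance principle. We follow this outline. Their theorem concerns a system with a constant leak rate and projected multipliers, whereas the leak rate in [6] is the multiplier itself and may change sign. The two inequalities in (6) appear in [8]. Our contribution is the identity for this network and the resulting proof and stability criterion.

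Section 2 gives the background, and Sect. 3 describes the equilibria. Section 4 contains the stability proof and its consequences. Two examples follow in Sect. 5, and Sect. 6 concludes.

## 2 Background

### 2.1 The LASSO–LPNN

Let $\Phi\in\mathbb R^{m\times n}$, $r\in\mathbb R^m$ and $\eta>0$ be arbitrary, and write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The LASSO problem is

$$\min_x\ \|r-\Phi x\|^2\quad\text{s.t.}\quad\|x\|_1\le\eta. \tag{1}$$

The state of the network is $(u,\lambda)\in\mathbb R^n\times\mathbb R$. Its output $x$ and an auxiliary vector $z$ are the functions of $u$ given by

$$x_i=T(u_i)=\operatorname{sign}(u_i)\max\{|u_i|-1,0\},\qquad z=u-x .$$

Thus $z_i$ is $u_i$ clipped to $[-1,1]$, and

$$|z_i|\le1,\qquad z^{\mathrm T}x=\|x\|_1 . \tag{2}$$

The dynamics [6, Eq. (37)] are

$$\dot u=2\Phi^{\mathrm T}(r-\Phi x)-\lambda z,\qquad \dot\lambda=\|x\|_1-\eta . \tag{3}$$

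The right-hand side is locally Lipschitz.

### 2.2 Stability and the invariance principle

An equilibrium is *stable* if trajectories remain arbitrarily close to it when they start sufficiently close. It is *asymptotically stable* if, in addition, all trajectories from some neighborhood converge to it.

We use LaSalle's principle in its textbook form [13, Lemma 4.1 and proof of Theorem 4.4]. Suppose that a trajectory of a locally Lipschitz autonomous system stays, for $t\ge0$, in a compact set on which a $C^1$ function $V$ satisfies $\dot V\le0$. Then the trajectory approaches its set $\Omega$ of limit points, which is nonempty and compact. Moreover, $\dot V=0$ on $\Omega$, and each point of $\Omega$ lies on a trajectory that stays in $\Omega$ for all $t\in\mathbb R$.

## 3 Equilibria of the LASSO–LPNN

Throughout Sects. 3 and 4, $(u^\star,\lambda^\star)$ is an equilibrium of (3) with $\lambda^\star>0$, and $x^\star,z^\star$ are the corresponding values of $x,z$. By (2) and (3),

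$$2\Phi^{\mathrm T}(r-\Phi x^\star)=\lambda^\star z^\star,\qquad z^{\star\mathrm T}x^\star=\|x^\star\|_1=\eta . \tag{4}$$

In particular, the condition $u^\star\ne0$ of [6] holds automatically. The following facts are standard (compare [6, Theorem 3] and [14, Lemma 1]).

**Theorem 1** *The output $x^\star$ is a minimizer of (1). A feasible vector $x$ is a minimizer if and only if $\Phi x=\Phi x^\star$, and in that case $z^{\star\mathrm T}x=\|x\|_1=\eta$.*

*Proof* Expanding the square and using (4) gives, for every $x$,

$$\|r-\Phi x\|^2-\|r-\Phi x^\star\|^2=\|\Phi(x-x^\star)\|^2+\lambda^\star(\eta-z^{\star\mathrm T}x). \tag{5}$$

For feasible $x$ we have $z^{\star\mathrm T}x\le\|x\|_1\le\eta$, so both terms on the right are nonnegative. Hence $x^\star$ is a minimizer, and both terms vanish at every minimizer. Conversely, $\Phi x=\Phi x^\star$ gives the same objective value as $x^\star$. □

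## 4 Stability of the LASSO–LPNN

### 4.1 The main theorem

Since the entries of $z$ and $z^\star$ lie in $[-1,1]$,

$$p:=\eta-z^{\mathrm T}x^\star\ge0,\qquad q:=\|x\|_1-z^{\star\mathrm T}x\ge0 . \tag{6}$$

Define the energy $V$ and the region $D$ by

$$V(u,\lambda)=\tfrac12\|x-x^\star\|^2+p+\tfrac12(\lambda-\lambda^\star)^2,\qquad D=\{V<\tfrac12\lambda^{\star2}\}. \tag{7}$$

The function $V$ is continuous and vanishes at $(u^\star,\lambda^\star)$. So $D$ is an open neighborhood of that point, and $\lambda>0$ on $D$.

**Theorem 2** *Let $(u^\star,\lambda^\star)$ be an equilibrium of (3) with $\lambda^\star>0$.*

*(a) The equilibrium is stable.*

*(b) If (1) has a unique minimizer, then the equilibrium is asymptotically stable and attracts every trajectory that starts in $D$.*

*Proof* **Energy identity.** Substituting $z=u-x$ in (7) gives

$$V=\tfrac12\|x\|^2-u^{\mathrm T}x^\star+\tfrac12(\lambda-\lambda^\star)^2+\text{const}.$$

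The function $\frac12T(s)^2$ has derivative $T(s)$ everywhere. Hence $V$ is $C^1$ and $\nabla_uV=x-x^\star$. By (3) and (4),

$$\dot u=-2\Phi^{\mathrm T}\Phi(x-x^\star)+\lambda^\star z^\star-\lambda z, \tag{8}$$

and by (2), (3) and (6),

$$(x-x^\star)^{\mathrm T}z^\star=\dot\lambda-q,\qquad (x-x^\star)^{\mathrm T}z=\dot\lambda+p . \tag{9}$$

In $\dot V=(x-x^\star)^{\mathrm T}\dot u+(\lambda-\lambda^\star)\dot\lambda$, the terms containing $\dot\lambda$ therefore cancel, leaving

$$\boxed{\ \dot V=-2\|\Phi(x-x^\star)\|^2-\lambda p-\lambda^\star q\ } \tag{10}$$

Thus $\dot V\le0$ on $D$.

**Stability.** Take a trajectory starting in $D$, and put $\rho=\sqrt{2V(u(0),\lambda(0))}<\lambda^\star$. By (10) it remains in the set $\{V\le\rho^2/2\}\subset D$, on which

$$\|x-x^\star\|\le\rho,\qquad|\lambda-\lambda^\star|\le\rho .$$

This set is compact because $u=x+z$ and $z$ is bounded, so the trajectory exists for all $t\ge0$. Rewrite (8) as

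$$\dot u=-\lambda(u-u^\star)+h,\qquad h=(\lambda I-2\Phi^{\mathrm T}\Phi)(x-x^\star)-(\lambda-\lambda^\star)z^\star . \tag{11}$$

Here $\lambda\ge\lambda^\star-\rho$ and $\|h\|\le C\rho$, with $C=2\lambda^\star+2\|\Phi\|^2+\sqrt n$. So $\|u-u^\star\|$ decreases whenever it exceeds $C\rho/(\lambda^\star-\rho)$, and

$$\|u(t)-u^\star\|\le\max\Big\{\|u(0)-u^\star\|,\ \frac{C\rho}{\lambda^\star-\rho}\Big\}.$$

As the initial state tends to the equilibrium, $\rho\to0$. This proves (a).

**Attraction.** Let $\Omega\subset D$ be the limit set of the trajectory. LaSalle's principle and (10) give $\Phi x=\Phi x^\star$ and $p=q=0$ on $\Omega$. By (4), $z^\star$ is in the range of $\Phi^{\mathrm T}$, so

$$\|x\|_1=z^{\star\mathrm T}x=z^{\star\mathrm T}x^\star=\eta\quad\text{on }\Omega.$$

Hence, along any trajectory in $\Omega$, the output $x$ is a minimizer of (1) and $\lambda$ is constant. By (8) and $p=0$, the function $u^{\mathrm T}x^\star$ then has the constant derivative $(\lambda^\star-\lambda)\eta$. It is bounded, so $\lambda=\lambda^\star$.

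If the minimizer is unique, then $x=x^\star$ on $\Omega$, and (11) reads $\dot u=-\lambda^\star(u-u^\star)$. The only solution of this equation that is bounded on $\mathbb R$ is $u\equiv u^\star$. Thus $\Omega=\{(u^\star,\lambda^\star)\}$, which proves (b). □

### 4.2 The rank condition

We now recover the theorem of [6], together with the spectral statement in its proof. Let $E=\{i:|u_i^\star|\ge1\}$. When no neuron lies on its threshold, $E$ is the active set of [6].

**Corollary 1** *Suppose that $\lambda^\star>0$ and that the columns of $\Phi$ indexed by $E$ are linearly independent. Then $(u^\star,\lambda^\star)$ is asymptotically stable. If also $|u_i^\star|\ne1$ for all $i$, then every eigenvalue of the Jacobian of (3) at this point has negative real part.*

*Proof* Let $x$ be a minimizer. Theorem 1 gives $z^{\star\mathrm T}x=\|x\|_1$. Since $|z_i^\star|<1$ outside $E$, both $x$ and $x^\star$ vanish outside $E$. Now $\Phi x=\Phi x^\star$ forces $x=x^\star$, and Theorem 2(b) applies.

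If no $|u_i^\star|$ equals $1$, then near the equilibrium the equations for $(u_E,\lambda)$ are affine and involve no other variables. This affine system is asymptotically stable by the first part, so its eigenvalues have negative real parts. The Jacobian is block triangular, and its other diagonal block is $-\lambda^\star I$. □

*Remark* By (5), every minimizer of (1) also minimizes $\|r-\Phi x\|^2+\lambda^\star\|x\|_1$. If the entries of $\Phi$ have a joint density, then almost surely this penalized problem has a unique minimizer for every $r$ and every positive weight [14, Lemmas 3 and 4]. For Gaussian $\Phi$, therefore, almost surely every equilibrium with a positive multiplier is asymptotically stable.

### 4.3 Several minimizers

The next result is not needed for Theorem 2. It shows that the hypothesis of part (b) cannot be weakened, and it describes what happens without it.

**Theorem 3** *Suppose that $\lambda^\star>0$ and that (1) has more than one minimizer. Then $(u^\star,\lambda^\star)$ is not asymptotically stable. Nevertheless, every trajectory starting in $D$ converges to an equilibrium whose output is a minimizer of (1).*

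*Proof* Let $x$ be any minimizer. The equality $z^{\star\mathrm T}x=\|x\|_1$ gives $z_i^\star=\operatorname{sign}(x_i)$ whenever $x_i\ne0$, so the hidden state $x+z^\star$ has output $x$. By Theorem 1 and (4), $(x+z^\star,\lambda^\star)$ is an equilibrium. The minimizers form a convex set, so there are other equilibria arbitrarily close to $(u^\star,\lambda^\star)$. This rules out asymptotic stability.

For convergence, return to the limit set $\Omega$ in the proof of Theorem 2. Without using uniqueness, we showed that on $\Omega$

$$\lambda=\lambda^\star,\qquad\dot\lambda=0,\qquad p=q=0,\qquad\dot u=\lambda^\star(z^\star-z).$$

By (9), $(x-x^\star)^{\mathrm T}(z-z^\star)=p+q=0$. Hence on $\Omega$

$$\frac{d}{dt}\,\tfrac12\|u-u^\star\|^2=-\lambda^\star\|z-z^\star\|^2 .$$

At a point of $\Omega$ that minimizes $\|u-u^\star\|$, this derivative vanishes, because $\Omega$ is invariant in both time directions. So $z=z^\star$ there, and the point is an equilibrium with multiplier $\lambda^\star$. It is stable by Theorem 2(a), and its output is a minimizer by Theorem 1. Finally, as in the theory of semistability [15], a stable limit point is the limit of the trajectory: once the trajectory comes sufficiently close to it, it stays close. □

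## 5 Examples

Let $a=(1,1)^{\mathrm T}/\sqrt2$ and $b=(1,-1)^{\mathrm T}/\sqrt2$. Take $\Phi=[\,a\ \ a\ \ b\,]$, $r=2a$ and $\eta=1$. This is a $\pm1$ matrix with normalized columns, the type used in the experiments of [6].

**A segment of equilibria.** For each $\theta\in[0,1]$, the state

$$u=(1+\theta,\ 2-\theta,\ 0)^{\mathrm T},\qquad\lambda=2$$

has $x=(\theta,1-\theta,0)^{\mathrm T}$ and $z=(1,1,0)^{\mathrm T}$, and it is an equilibrium. None of these equilibria is isolated, so none is asymptotically stable. Thus [6, Theorem 4] fails if it is read with no hypothesis on $\Phi$. At $\theta=0$, only the second neuron has $|u_i|>1$. So independence of the strictly active columns is not sufficient when another neuron lies on its threshold.

**A negative multiplier.** The state $u=(-2,-1,0)^{\mathrm T}$, $\lambda=-6$ is also an equilibrium. Its output $(-1,0,0)^{\mathrm T}$ has objective value $9$, while the minimum is $1$. Convergence to a minimizer therefore requires some restriction on the initial state.

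## 6 Concluding remark

The stability theorem for the LASSO–LPNN follows from the identity (10) and LaSalle's principle. Every equilibrium with a positive multiplier is stable, and it is asymptotically stable precisely when the LASSO minimizer is unique. In either case, trajectories starting in the region $D$ converge to an equilibrium with optimal output. We have not determined the full region of attraction.
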